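# The Speed Limit of Exact Steady-State Convergence in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how soon a model-free agent can put an episodic learning process *exactly* in its steady state by inserting null steps between episodes. Let $H$ be the time-out, and let $b=3.591\ldots$ solve $b\ln b=b+1$. If the agent knows the average episode length $m$, the optimal worst-case time is $H(L-\log_b L)+O(H)$, where $L=\log_b(H/m)\ge 2$. If it does not know $m$, some probability must remain on the null state. We find the least such probability up to an absolute constant factor; for large $H$ it shrinks by a factor $b$ every $H$ steps. Allowing early resets raises this factor to $4$, which even a simulator cannot improve. Both factors exceed the factor $e$ of rejection sampling. The optimal schedules use rejection sampling with acceptance "probabilities" above one, repaired by averaging over the order of the episodes. The lower bounds evaluate an arbitrary schedule on an environment with negative transition probabilities.

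## 1 Introduction

Many reinforcement learning (RL) algorithms update the policy from a short time slice of many parallel rollouts. The update is unbiased if the states in that slice follow the on-policy distribution. If they do not, adding rollouts reduces the variance but leaves the bias.

Huang [1] gave this practice a foundation in episodic tasks. The infinite loop of episodes has a unique steady state, which equals the on-policy distribution. Inserting *null* steps between episodes preserves that distribution up to normalization, and random insertions force convergence to it. The *recursive perturbation* of [1] idles for a geometric time tuned to the average episode length (AEL). In experiments it came close to the steady state after about three AELs, while spending about half of all steps in the null state.

Geometric idling is one of many ways to place null steps, and an agent could also adapt them to the episodes it has seen. We ask: **over all perturbations, what is the earliest time at which the rollout can be exactly in its steady state?** For bounded episodes, exactness is classically obtained by rejection sampling [2]. That method has no deterministic finishing time, and in the worst case it is unfinished at time $t$ with probability about $e^{-t/H}$.

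We formalize perturbations as schedules (Section 3) and answer the question in two steps. When the AEL is unknown, we determine the optimal null probability for every $H$ and $t$, up to an absolute constant (Section 4). The base $e$ is not optimal: the right base is $3.591\ldots$, or $4$ if episodes may be abandoned. When the AEL is known, as it is in recursive perturbation, the null probability can be made zero at a deterministic time. For schedules that only idle, we locate this time to within $O(H)$ steps (Section 5). Sections 6 and 7 draw the consequences.

## 2 Preliminaries

**Episodic learning process.** A *task* is an episodic learning process in the sense of [1], with countable state space $\mathcal S$, together with a fixed policy $\pi$. Its rollout is a sequence of i.i.d. episodes $(x_1,\dots,x_T)$, in which only $x_T$ is terminal. We call $k$ the *age* of $x_k$. Throughout, tasks have a known integer time-out $H\ge2$, meaning $T\le H$. Write
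$$q_k=\mathbb P[T\ge k],\qquad q=(q_1,\dots,q_H),\qquad m=\mathbb E[T]=\textstyle\sum_k q_k .$$
Let $\chi(T)\in\{0,1\}^H$ have ones in its first $T$ coordinates and zeros elsewhere, so $\mathbb E[\chi(T)]=q$. For a nonnegative vector, $\|\cdot\|$ is the sum of its coordinates.

**Proposition 1** ([1], Theorems 1 and 4). *A task has the unique stationary distribution $\rho_\pi(s)=\frac1m\sum_{k}\mathbb P[T\ge k,\ x_k=s]$.*

**Equilibrium delay.** A standard renewal fact (see, e.g., [2]) reduces our constructions to drawing one integer.

**Proposition 2.** *Let $\mathbb P[K=k]=q_k/m$. Run episodes independent of $K$ back to back, with the first state at time $t_0+K$. Then the state at every time $t\ge t_0+H$ has law $\rho_\pi$.*

*Proof.* Let $u_n$ be the probability that an episode begins at time $t_0+n$. Then $u_n=q_n/m+\sum_{1\le j<n}u_j\,\mathbb P[T=n-j]$, so $u_n=1/m$ for all $n\ge1$ by induction. Split according to the age at time $t$ and apply Proposition 1. ∎

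## 3 Modeling perturbation with schedules

**Definition 1.** A **schedule** issues one of three commands at each time $t=1,2,\dots$:

- *idle*: $s_t=s_{null}$;
- *start*: $s_t$ is the first state of a fresh episode;
- *continue*: $s_t$ is the next state of the current episode. This is available only if $s_{t-1}$ is neither terminal nor null.

Commands may depend on the history, on private randomness, and on $H$, $\mathcal S$ and $\pi$, but not on the transition probabilities. A **waiting** schedule continues whenever it can. A **resetting** schedule is unrestricted.

Both perturbations in [1] are waiting schedules.

**Definition 2.** A schedule is **exact at time $t$** on a task if $\mathbb P[s_t=s]=(1-\delta)\rho_\pi(s)$ for all $s\in\mathcal S$. The number $\delta=\mathbb P[s_t=s_{null}]$ is its **waste**.

Theorem 3 of [1] gives this proportionality in the limit $t\to\infty$. We ask for it at a finite time. For each of the two classes of schedules, define:

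- $\delta^*(H,t)$, the infimum of the worst-case waste over schedules that are exact at time $t$ on every task with time-out $H$;
- $t^*(H,m)$, the least $t$ at which some schedule is exact with *zero* waste on every task with time-out $H$ and AEL $m$.

Each class comes with a base $b$ and a rate $r$. Let $\kappa=1.2784\ldots$ solve $\kappa=1+e^{-\kappa}$, and set
$$\begin{aligned}
\text{waiting:}\quad& b=e^\kappa=3.5911\ldots, && r\in(0,1)\text{ solves } Hr+r^H=H-1;\\
\text{resetting:}\quad& b=4, && r=1/(2^{H/(H-1)}-1).
\end{aligned}$$
In both cases (Appendix A.1),
$$b^{-1/(H-1)}\le r\le b^{-1/H}.\tag{1}$$
Unless a class is named, every statement below holds for each class with its own $b$ and $r$.

## 4 Rejection sampling is not optimal

Rejection sampling accepts an episode with probability $T/H$ and takes $K$ uniform among its ages. We raise the acceptance weight until it can exceed one. A *trial* is one run of an episode, possibly abandoned if resets are allowed.

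**Lemma 1.1.** *There is a trial, of duration $c\in\{1,\dots,H\}$, that yields a vector $\alpha\ge0$ with $\mathbb E[\alpha]=(1-r)q$ on every task, and such that $y=1-\|\alpha\|$ always satisfies $|y|\le r^c$.*

*Proof idea:* A waiting schedule takes $\alpha=(1-r)\chi(T)$. A resetting schedule cuts the episode at a suitable random age, and arranges $y=r^c$ if the episode finished and $y=-r^c$ if it was cut. See Appendix A.2. ∎

The number $y$ plays the role of a rejection probability, but it may be negative. The next lemma shows that this does no harm.

**Lemma 1.2.** *For every integer $B\ge1$, a schedule can compute within $B+2H$ steps a nonzero vector $W\ge0$ such that $\psi=1-\|W\|$ always lies in $[0,2r^B]$, and $\mathbb E[W]=(1-\mathbb E[\psi])\,q/m$.*

*Proof idea:* Write down the output weights of sequential rejection sampling, including their signs, and average them over all orderings of the trials. Each trial then receives an alternating sum, and an injection between orderings shows that its terms decrease. See Appendix A.3. ∎

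The lower bounds use **ladder** tasks, which have a single action. Given $\lambda\in[0,1]^{H-1}$, put $\lambda_H=0$. An episode that reaches age $k$ is then in the non-terminal state $k$ with probability $\lambda_k$, and in the terminal state $\perp_k$ otherwise. The state thus reveals the age, and $q_k=\lambda_1\cdots\lambda_{k-1}$.

Fix a schedule and an event $E$ determined by the first $t$ steps. Its probability $P_\lambda(E)$ and the AEL $m(\lambda)$ are polynomials in $\lambda$. They are therefore defined for all real $\lambda$.

**Lemma 1.3.** *Let $\lambda=(1,\dots,1,-g,v,\dots,v)$, with $-g<0$ in position $d\in\{1,\dots,H-1\}$, and let $0<z<1$. Assume one of the following:*

- *(W) the schedule is waiting, $v=1$, and $(1+g)z^d+gz^H\le1$;*
- *(R) $v\ge1$, $\ 2v-1\le z^{-1}$, and $1+2g\le z^{-d}$.*

*Then there is $\tilde\lambda\in[0,1]^{H-1}$, independent of the schedule, $t$ and $E$, with $|P_\lambda(E)|\le z^{-(t+H)}P_{\tilde\lambda}(E)$.*

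*Proof idea:* Take absolute values of the transition weights and renormalize. This costs a factor $1/z$ per time step. See Appendix A.4. ∎

**Theorem 1.** *For all $H\ge2$ and $t\ge1$,*
$$r^{\,t+H}\ \le\ \delta^*(H,t)\ \le\ 2r^{\,t-3H}.$$
*The upper bound is attained by a schedule that stays exact, with the same waste, at all later times.*

*The lower bound for the resetting class also holds for any algorithm that makes $t$ simulator calls from states of its choice and then outputs a state or $s_{null}$.*

*Proof idea:* Lemma 1.2 and Proposition 2 give the schedule. Conversely, exactness forces the polynomial $P_\lambda(s_t\ne s_{null})$ to be divisible by $m(\lambda)$. On a signed ladder with AEL zero, the waste is therefore $1$. Lemma 1.3 transfers this to a real task. See Appendix A.5. ∎

By (1), the two bounds differ by a factor of at most $2b^8$, whatever $H$ and $t$ are.

## 5 A known AEL removes the waste in finite time

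Theorem 1 rules out zero waste when the AEL is unknown. Knowing this one number is enough to fill in the missing mass $\psi$.

**Lemma 2.1.** *Suppose that a schedule that knows $m$ can compute, within $t_1$ steps, a vector $Y\ge0$ with $\mathbb E[Y]=q/m$ and $\|Y\|\le D$. Then $t^*(H,m)\le t_1+\lceil H\log_b(2D)\rceil+3H$.*

*Proof idea:* With $W$ independent of $Y$, draw $K$ from
$$Z=\psi Y+(1-\psi\|Y\|)\,W/\|W\|.\tag{2}$$
See Appendix A.6. ∎

A single episode supplies $Y=\chi(T)/m$ with $D=H/m$. This already gives the right leading term. The second term needs a better $Y$.

**Lemma 2.2.** *Let $b=e^\kappa$ and $L=\log_b(H/m)\ge2$. A waiting schedule that knows $m$ can compute, within $H(L-\log_bL+17)+1$ steps, a vector $Y\ge0$ with $\mathbb E[Y]=q/m$ and $\|Y\|\le4$.*

*Proof idea:* Correct the signed remainder of rejection sampling with one extra episode. Averaging over orderings spreads this correction over all episodes, which is enough when there are many. To cover the case of few episodes, lower the early acceptance weights slightly; this makes the remainder itself smaller. See Appendix A.7. ∎

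**Theorem 2.** *Let $1<m\le H$ and $L=\log_b(H/m)$. Then $H\le t^*(H,m)\le H(L+6)$. If $L\ge2$, then*
$$t^*(H,m)\ \ge\ H\,(L-\log_bL-3),$$
*and for waiting schedules also*
$$t^*(H,m)\ \le\ H\,(L-\log_bL+22).$$
*The schedules giving the upper bounds have $s_t\sim\rho_\pi$ at all later times as well.*

*Proof idea:* The upper bounds follow from Lemmas 2.1 and 2.2. For the lower bound, use a signed ladder with AEL $m$ whose episodes all last at least $d\approx H/L$ steps. Exactness forces the event "age at most $d$" to have "probability" $d/m$. By Lemma 1.3, such a large value takes a long time to reach. See Appendix A.8. ∎

## 6 Conceptual implications

Table 1 summarizes the results. In each class, the same base governs both the waste and the convergence time.

| Class | Base $b$ | AEL unknown: least waste at time $t$ | AEL known: least time with zero waste |
|---|---|---|---|
| Waiting | $3.591\ldots$ | $\Theta(r^t)$, with $r\approx b^{-1/H}$ | $H(L-\log_bL+O(1))$ |
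| Resetting | $4$ | $\Theta(r^t)$, with $r\approx b^{-1/H}$ | $H(L+O(\log L))$ |

*Table 1: Optimal exact convergence. Here $L=\log_b(H/m)\ge2$, and all implied constants are absolute.*

Theorem 2 is a worst-case counterpart of the "3-AEL convergence" observed in [1]. Exact, waste-free convergence within a bounded number of AELs is possible if and only if $H/m$ is bounded. When episodes are typically much shorter than the time-out, even a bounded number of *time-outs* is not enough.

The waste in Theorem 1 cannot be recovered later without losing exactness. Suppose a schedule is exact at times $t$ and $t+1$ on a ladder with $q_2>0$, such as the one in our lower bound. Age $2$ at time $t+1$ requires state $1$ at time $t$. Hence $(1-\delta_{t+1})q_2/m\le(1-\delta_t)q_2/m$, that is, $\delta_{t+1}\ge\delta_t$.

## 7 Algorithmic implications

Our schedules look only at episode lengths, and they never intervene after the delayed start. Every later non-null step is an exact on-policy sample, as the steady-state policy gradient theorem of [1] requires.

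The average over orderings can be computed in polynomial time. For $N$ trials, the coefficient $V_i$ of Appendix A.3 equals
$$\sum_{n=0}^{N-1}\binom{N-1}{n}^{-1}\sum_{c<B}\,[\xi^n\zeta^c]\prod_{j\ne i}(1+y_j\,\xi\,\zeta^{c_j}),$$
where the brackets extract a coefficient.

In practice the AEL is only estimated. Suppose we use $Y=\chi(T)/\hat m$ in (2), for a fixed guess $\hat m\ge2Hr^B$. The waste is still zero, and $\mathbb E[Z\mid W]$ changes by $\psi\,(m/\hat m-1)(q/m-W/\|W\|)$. The total variation error is thus at most $2r^B|m/\hat m-1|$, a product of two small terms.

## 8 Discussions

The closest earlier work is by Asmussen, Glynn and Thorisson [2]. They showed that a regenerative process can be made exactly stationary when its cycles are bounded, and that some information on the cycle tail is necessary. Exact samplers for other classes of unknown chains appear in [3, 4, 5]. These works establish existence or bound expected running times. To our knowledge, neither the optimal failure rate at a deadline nor the optimal deterministic deadline was known.

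Rejection sampling under a budget is studied in [6, 7, 8]. For $N$ proposals with density ratio at most $C$, its failure probability $(1-1/C)^N$ is exactly the minimax total variation error [7, 8]. The hard instances there have weights tending to zero. In our problem the weight of an episode is also its cost, and Theorem 1 shows that the rejection rate can then be beaten.

Several ingredients are borrowed. Products of factors $1-\theta T$ underlie Taylor-series estimators of a reciprocal mean [9]. Averaging an accept–reject scheme is a form of Rao–Blackwellization [10], and the exchangeability of runs completed within a budget is used in [11]. Crank and Fill [12] derived impossibility results from the polynomial identities that exactness imposes. Nacu and Peres [13] continued such polynomials beyond $[0,1]$ to link running-time tails with analyticity. Our contribution is the positivity argument, together with trials and signed ladders that match each other.

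The results are worst-case statements, and rejection sampling can be better on particular tasks, such as $T\equiv H$. We have not determined the second-order term of $t^*$ for resetting schedules, or the optimal rate when a small bias is allowed.

## Appendix A: Complete Proofs

### A.1 Inequality (1)

*Waiting.* Since $\kappa=1+e^{-\kappa}$, every $x\ge0$ satisfies
$$(1+x)e^{-\kappa x}+xe^{-\kappa(1+x)}=(1+\kappa x)e^{-\kappa x}\le1.\tag{3}$$
The function $f(z)=Hz+z^H$ is increasing. Taking $x=1/(H-1)$ in (3) gives $f(b^{-1/(H-1)})\le H-1$. Also $f(b^{-1/H})\ge H-\kappa+e^{-\kappa}=H-1$.

*Resetting.* Let $v=2^{1/(H-1)}$, so that $1/r=2v-1\le v^2=4^{1/(H-1)}$. With $h=(\ln2)/H$,
$$1+4^{1/H}=2e^h\cosh h\le2e^{h+h^2/2}\le2v,$$
so $4^{1/H}\le1/r$. ∎

### A.2 Lemma 1.1

*Waiting.* Take $c=T$ and $\alpha=(1-r)\chi(T)$. Bernoulli's inequality gives $y=1-(1-r)T\le r^T$. Also $-y\le(1-r)H-1=r^H\le r^T$.

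*Resetting.* Let $v=2^{1/(H-1)}$, so that $2rv=1+r$. Put $p_k=r^{1-k}(2v^{1-k}-1)$ for $1\le k\le H$. Then $p_1=1$, $p_H=0$, and for $k\ge2$,
$$r^{k-1}(p_{k-1}-p_k)=(1-r)(1-v^{1-k})\ge0 .$$
We may therefore draw $U\in\{1,\dots,H-1\}$ with $\mathbb P[U\ge k]=p_k$, independently of the episode.

Run the episode for $c=\min(T,U)$ steps, which reveals whether $T>U$. Set $\alpha_k=(1-r)r^{k-1}$ for $k\le c$. If $T>U$, also set $\alpha_{U+1}=2r^U$. All other coordinates are zero.

Then $y=r^c$ if $T\le U$, and $y=-r^c$ otherwise. For $k>T$ we have $\alpha_k=0$. For $k\le T$,
$$\mathbb E[\alpha_k\mid T]=(1-r)(2v^{1-k}-1)+2(1-r)(1-v^{1-k})=1-r.\qquad∎$$

### A.3 Lemma 1.2

Let $(c_i,\alpha_i,y_i)$ be i.i.d. trials from Lemma 1.1. Define
$$C_n=\sum_{j\le n}c_j,\qquad \Phi_n=\prod_{j\le n}y_j,\qquad \tau=\min\{n:C_n\ge B\},\qquad X=\sum_{i\le\tau}\Phi_{i-1}\alpha_i .$$
The factor $\Phi_{i-1}\mathbf 1\{i\le\tau\}$ depends only on earlier trials, so $\mathbb E[X]$ is a scalar multiple of $q$. By telescoping, the coordinates of $X$ sum to $1-\Phi_\tau$. Moreover, $|\Phi_\tau|\le r^{C_\tau}\le r^B$.

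*Averaging.* Let $N=\max\{n:C_n<B+H\}$. The schedule runs $N+1$ trials, which takes fewer than $B+2H$ steps. Since $C_N\ge B$, the vector $X$ can be evaluated on any ordering of the first $N$ trials. Let $\bar X$ be its average over all $N!$ orderings.

The event $\{N=n\}$ is invariant under permutations of the first $n$ trials, so $\mathbb E[\bar X]=\mathbb E[X]$. The coordinates of $\bar X$ sum to a number in $[1-r^B,1+r^B]$.

*Positivity.* A uniform ordering is obtained by ordering the trials other than $i$ uniformly, then inserting $i$ in one of $N$ slots uniformly. Hence $\bar X=\frac1N\sum_iV_i\alpha_i$, where $V_i$ is the average, over orderings $\sigma$ of the other $N-1$ trials, of
$$\sum_{n=0}^{N-1}\Phi_n(\sigma)\,\mathbf 1\{C_n(\sigma)<B\}.$$

Say that the pair $(\sigma,n)$ has *level* $\ell$ if exactly $\ell$ of the first $n$ trials of $\sigma$ have $y<0$. Let $S_\ell$ be the sum of the absolute values of all level-$\ell$ terms, divided by $(N-1)!$. Then $V_i=S_0-S_1+S_2-\cdots$.

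Take a pair of level $\ell+1$. Write $\sigma=PQ$, where the block $P$ ends with the first negative trial. Map the pair to $(QP^{\rm rev},\,n-|P|)$, where $P^{\rm rev}$ is $P$ reversed. This map is injective, because $P^{\rm rev}$ begins at the last negative trial of the new ordering.

The new prefix is the old prefix with $P$ deleted. It has level $\ell$ and a smaller duration. Since every $|y|\le1$, its product is at least as large in absolute value. Thus $S_{\ell+1}\le S_\ell$, and $V_i\ge0$.

Finally, put $W=\bar X/(1+r^B)$. Then $W\ge0$, $W\neq0$ and $0\le\psi\le2r^B$. The mean of $W$ is a multiple of $q$, and summing coordinates identifies the multiple. ∎

### A.4 Lemma 1.3

A history $\omega$ lists the commands and states at times $1,\dots,t$. We have the finite sum
$$P_\lambda(E)=\sum_{\omega\in E}h(\omega)\,w_\lambda(\omega).$$
Here $h(\omega)\ge0$ is the probability that the schedule issues the commands of $\omega$ when fed its states; it does not depend on $\lambda$. The weight $w_\lambda(\omega)$ has a factor $\lambda_k$ for each visit to $k$, and a factor $1-\lambda_k$ for each visit to $\perp_k$. It suffices to prove $|w_\lambda|\le z^{-(t+H)}w_{\tilde\lambda}$ whenever $h\,w_\lambda\ne0$.

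*Case (W).* Obtain $\tilde\lambda$ from $\lambda$ by replacing $-g$ with $gz^H\in(0,1)$. Then
$$|\lambda_d|=z^{-H}\tilde\lambda_d,\qquad |1-\lambda_d|\le z^{-d}(1-\tilde\lambda_d).$$
An episode that visits $\perp_d$ takes $d$ steps. An episode that visits state $d$ takes $H$ steps, unless it is still running at time $t$. The exponents therefore add up to at most $t+H$.

*Case (R).* Put $\nu_k=|\lambda_k|+|1-\lambda_k|$ and $\tilde\lambda_k=|\lambda_k|/\nu_k$. Then $|w_\lambda|/w_{\tilde\lambda}$ has one factor $\nu_k$ for each step of age $k$. We have $\nu_k=1$ for $k<d$, $\ \nu_d\le z^{-d}$, and $\nu_k\le z^{-1}$ for $k>d$. Each step of age $d$ follows $d-1$ steps of the same episode. The product is thus at most $z^{-t}$. ∎

### A.5 Theorem 1

*Upper bound.* If $t\le3H$, idle forever. Otherwise, compute $W$ from Lemma 1.2 with $B=t-3H$. With probability $W_k$, idle until time $B+2H+k$, start an episode at that time, and run unperturbed afterwards. With the remaining probability $\psi$, idle forever.

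Given that the schedule starts, the delay has law $q/m$. By Proposition 2, the schedule is exact at all times from $B+3H=t$ on. Its waste is $\mathbb E[\psi]\le2r^B$.

*Lower bound.* On a ladder, the steady-state probability of age $1$ is $1/m(\lambda)$. Exactness gives
$$1-P_\lambda(s_t=s_{null})=m(\lambda)\,P_\lambda(s_t\text{ has age }1)$$
on $[0,1]^{H-1}$. Both sides are polynomials, so this holds for all real $\lambda$.

Take $\lambda=(-g,v,\dots,v)$, for which $m(\lambda)=1-g\sum_{j=0}^{H-2}v^j$, with these choices:

- waiting: $v=1$ and $g=1/(H-1)$;
- resetting: $v=2^{1/(H-1)}$ and $g=v-1$.

In both cases $m(\lambda)=0$, so $P_\lambda(s_t=s_{null})=1$. By the definition of $r$, condition (W) or (R), respectively, holds with $d=1$ and $z=r$. Lemma 1.3 gives $P_{\tilde\lambda}(s_t=s_{null})\ge r^{t+H}$.

For a simulator algorithm, let the history list the queries, the answers and the output, and let the output play the role of $s_t$. With the resetting choice of $\lambda$, every $\nu_k$ is at most $1/r$. Hence $|w_\lambda|\le r^{-t}w_{\tilde\lambda}$ for any $t$ queries, and the same argument applies. ∎

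### A.6 Lemma 2.1

After computing $Y$, compute $W$ from fresh trials with $B=\lceil H\log_b(2D)\rceil$. By (1), $\psi\|Y\|\le2r^BD\le1$, so (2) defines a probability vector. Since $\mathbb E\|Y\|=1$ and $\|W\|=1-\psi$,
$$\mathbb E[Z\mid W]=\psi\,q/m+W .$$
Lemma 1.2 now gives $\mathbb E[Z]=q/m$. Draw $K$ from $Z$ and apply Proposition 2 with $t_0=\lfloor t_1\rfloor+B+2H$. ∎

### A.7 Lemma 2.2

Let $B=\lceil H(L-\log_bL+14)\rceil$ and $\Lambda=B/H$. Then $\Lambda\ge L/2\ge1$. Define
$$\varepsilon_j=\tfrac15(j\Lambda^2)^{-1/4}\,\mathbf 1\{j\le\Lambda^2\},\qquad \theta_j=\kappa(1-\varepsilon_j)/H .$$
The $\theta_j$ are nondecreasing and lie in $[1/H,\kappa/H]$. Any two have ratio at most $5/4$.

Run complete episodes, of lengths $T_1,T_2,\dots$. Put $c_j=T_j$ and $y_j=1-\theta_jT_j$, and define $C_n,\Phi_n,\tau$ as in A.3. When episodes are reordered below, $\theta_j$ stays attached to position $j$. Let
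$$X=\sum_{i\le\tau}\theta_i\Phi_{i-1}\chi(T_i),\qquad X'=\Phi_\tau\,\chi(T_{\tau+1})/m .$$
As in A.3, the coordinates of $X$ sum to $1-\Phi_\tau\le2$, and $\mathbb E[X]=(1-\mathbb E[\Phi_\tau])\,q/m$. Episode $\tau+1$ is independent of $\Phi_\tau$, so $\mathbb E[X+X']=q/m$.

Let $N=\max\{n:C_n<B+2H\}$. Running $N+1$ episodes takes fewer than $B+3H$ steps, which is within the stated budget. We have $B+H\le C_N\le3B$, so $N\ge\tau+1\ge2$ in every ordering.

Let $Y=\bar X+\bar X'$ be the average of $X+X'$ over orderings of the first $N$ episodes. As in A.3, $\mathbb E[Y]=q/m$, and
$$\bar X=\frac1N\sum_iV_i\,\chi(T_i),\qquad \bar X'=\frac1N\sum_iV_i'\,\chi(T_i).$$
Here $V_i$ is the average of $\sum_n\theta_{n+1}\Phi_n\mathbf 1\{C_n<B\}$ over orderings of the other $N-1$ episodes. Likewise $V_i'$ is the average of $\Phi_\tau/m$, because exactly one insertion slot puts episode $i$ in position $\tau+1$.

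We show that $|V_i'|\le V_i$. This gives $0\le Y\le2\bar X$, and hence $\|Y\|\le4$.

*Step 1: upper bound on $|V_i'|$.* Let $0<x\le1$, $0\le\varepsilon\le1/5$ and $u=\kappa(1-\varepsilon)x$. Note that $u\ge x$. We claim
$$|1-u|\le\exp\!\big(-(\kappa+\varepsilon)x+3\varepsilon^2\big).$$
If $u\le1$, this follows from $1-u\le e^{-u-x^2/2}$ and
$$(\kappa+1)\varepsilon x-x^2/2\le(\kappa+1)^2\varepsilon^2/2\le3\varepsilon^2 .$$
If $u>1$, it follows from $u-1\le e^{-\kappa}-\kappa\varepsilon\le e^{-\kappa-\varepsilon}$.

Apply the claim with $x=T_j/H$ and $\varepsilon=\varepsilon_j$. The $\varepsilon_j$ are nonincreasing and $3\sum_j\varepsilon_j^2\le6/25$. So, in every ordering,
$$|\Phi_\tau|\le2\,b^{-\Lambda}e^{-\varepsilon_\tau\Lambda}.$$
If $\tau\le\Lambda^2$, then $e^{-\varepsilon_\tau\Lambda}\le24(\varepsilon_\tau\Lambda)^{-4}=15000\,\tau/\Lambda^2$. If $\tau>\Lambda^2$, the bound $15000\,\tau/\Lambda^2$ holds trivially. As $\tau\le N$,
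$$|V_i'|\le30000\,b^{-\Lambda}N/(m\Lambda^2).\tag{4}$$

*Step 2: lower bound on $V_i$.* Call an episode *long* if $T>H/\kappa$. In any position, a long episode has $1-\kappa\le y\le1/5$, so $|y|\le0.28$. Any other episode has $0\le y\le1$, and moving it earlier cannot decrease $y$.

Define levels and the sums $S_\ell$ as in A.3, now counting long episodes. For a pair of level $\ell\ge1$, write $\sigma=PQ$, where $P$ ends with the $\ell$-th long episode. Map it to $(QP^{\rm rev},\,n-|P|)$. For fixed $\ell$, this is an injection into level $0$. It deletes the factors in $P$, moves the rest of the prefix earlier, and reduces its duration. Therefore $S_\ell\le\frac54(0.28)^\ell S_0$, and
$$V_i\ge S_0-\sum_{\ell\ge1}S_\ell\ge S_0/2 .$$

Now let $0\le n\le(N-1)H/(12B)$. The mean of $C_n$ over orderings is at most $H/4$. By Markov's inequality, $C_n\le H/2$ for at least half of the orderings. For those, the pair has level $0$, $C_n<B$, and $\Phi_n\ge1-\kappa/2>1/3$. Each such $n$ thus contributes at least $1/(6H)$ to $S_0$. Hence $S_0\ge(N-1)/(72B)$, and
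$$V_i\ge N/(288B).\tag{5}$$

*Step 3: comparison.* Use (4), (5), $H/m=b^L$ and $\Lambda\ge L/2$:
$$\frac{|V_i'|}{V_i}\le8.64\cdot10^6\,\frac{b^{L-\Lambda}}{\Lambda}\le8.64\cdot10^6\,\frac{L\,b^{-14}}{L/2}<1,$$
because $b^{14}>5\cdot10^7$. ∎

### A.8 Theorem 2

*Upper bounds.* Lemma 2.1 with $Y=\chi(T)/m$, $t_1=H$ and $D=H/m$ gives
$$t^*\le H(L+\log_b2+4)+1\le H(L+6).$$
For waiting schedules with $L\ge2$, Lemmas 2.1 and 2.2 give
$$t^*\le H(L-\log_bL+20+\log_b8)+2 .$$
This is at most $H(L-\log_bL+22)$, since $\log_b8<1.63$ and $H>b^2>12$.

*Lower bounds.* The ladder with $T\in\{1,H\}$ and AEL $m>1$ gives age $H$ positive steady-state probability. That age cannot occur before time $H$, so $t^*\ge H$.

Now let $L\ge2$, and fix a schedule that is exact with zero waste at time $t$ on all tasks with AEL $m$. Put $d=\lceil H/L\rceil$. Then $d<H$, and $d>m>1$ because $b^L>L$. Define
$$M(u,v)=d-1+u\sum_{j=0}^{H-d-1}v^j,\qquad \lambda(u,v)=\Big(\frac{m-1}{M(u,v)},1,\dots,1,u,v,\dots,v\Big),$$
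with $u$ in position $d$. For $(u,v)\in[0,1]^2$ this is a real ladder task, and its AEL is $1+\lambda_1M=m$. Hence
$$P_{\lambda(u,v)}(s_t\text{ has age}\le d)=\frac{1+(d-1)\lambda_1}{m}.\tag{6}$$
Multiplying by a power of $M$ turns (6) into a polynomial identity. It therefore holds for all real $(u,v)$ with $M\ne0$.

Set $u=-g$ and $z=b^{-1/(H-d)}$, with these choices:

- Waiting: $v=1$ and $g=(d-m)/(H-d)$. Condition (W) follows from (3) with $x=d/(H-d)\ge g$.
- Resetting: $v=2^{1/(H-d)}$ and $g=(d-m)(v-1)$. Condition (R) holds because $2v-1\le v^2=z^{-1}$ and $1+2g\le1+2d(v-1)\le(2v-1)^d$.

In both cases $M=m-1\neq0$ and $\lambda_1=1$, so (6) equals $d/m$. Lemma 1.3 gives $d/m\le b^{(t+H)/(H-d)}$. Since $\log_b(d/m)\ge L-\log_bL$ and $dL\le H+L\le2H$,
$$t\ \ge\ (H-d)(L-\log_bL)-H\ \ge\ H(L-\log_bL-3).\qquad∎$$
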